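\documentclass{elsart}

\newcommand{\E}{\mathrm{E}}

\begin{document}

\begin{frontmatter}

\title{Parallel Asymmetric Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose $m$ clients each hold one of $n$ messages, and let
\(\mu = \min (m, \log n)\).  We convert any prefix-free compression algorithm
for sequences into a randomized, errorless protocol with which a
computationally unbounded server collects all the messages in parallel.  We
also determine how many rounds are needed when the messages have a known joint
distribution with entropy $H$ and the clients' self-delimiting replies may
total \(k H + O (m)\) expected bits.  For the worst distribution, as
\(\mu \to \infty\), the optimal expected number of rounds is
\((1 + o (1)) \log_\rho \mu\) for fixed \(k > 1\), where
\((\rho - 1) / \ln \rho = k\).  For \(k = 1\) and unlimited server bandwidth it
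is \(\Theta (\mu)\).  The lower bounds hold even if the clients know the
distribution and overhear each other and the server's bandwidth is unlimited.
In particular, we close the gap between \(O (\log m)\) and
\(\Omega (\log m / \log \log m)\) rounds left by Adler, Demaine, Harvey and
P\v{a}tra\c{s}cu.
\end{abstract}

\begin{keyword}
Data compression; asymmetric communication; distributed source coding; round
complexity.
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{introduction}

In many networks uplink bandwidth is scarce and round trips are slow.  Adler
and Maggs~\cite{AM01} showed that a server which knows the distribution of a
client's message can spend downlink bits to save uplink bits.
Gagie~\cite{Gag05} removed the need for a distribution.  He considered $m$
clients holding a sequence \(S = s_1, \ldots, s_m\) of messages from a set of
size $n$, one message each.  He proved that if a dynamic instantaneous
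compression algorithm encodes $S$ in $B$ bits then, for any \(k \geq 1\), the
server can collect $S$ by sending \(O (n^{1 / k} \log n)\) bits to each client
and receiving at most \(k B + 2 m\) bits.  Each client takes part in only one
round.  However, the code sent to client $i$ depends on
\(s_1, \ldots, s_{i - 1}\), so the clients wait for each other and the whole
collection takes $m$ rounds.  We ask how much of this waiting is necessary.

The closest earlier work assumes the server knows a joint distribution for
$S$, with entropy $H$.  Adler~\cite{Adl05} gave a protocol with which the
clients send \(O (H + m)\) bits in \(O (\log m)\) rounds, both in expectation.
Adler, Demaine, Harvey and P\v{a}tra\c{s}cu~\cite{ADHP06} proved that, for
long enough messages, such protocols can be forced to use
\(\Omega (\log m / \log \log m)\) rounds with constant probability.  In their
model the clients do not know the distribution and the server lacks the
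bandwidth to describe it.  These results leave open the true number of rounds
and its dependence on the constant in front of $H$.  They also leave open
whether the rounds are needed only because the clients are ignorant.

We answer all three questions.  Throughout, logarithms are binary unless marked
otherwise, and
\[\mu = \min (m, \log n)\ , \qquad
\phi (x) = \frac{x - 1}{\ln x}\ .\]
Given \(k > 1\), we write $\rho$ for the unique solution greater than 1 of
\(\phi (\rho) = k\).  For fixed \(k > 1\) and the worst distribution, we show
that
\[(1 + o (1)) \log_\rho \mu\]
expected rounds are necessary and sufficient for the clients to send
\(k H + O (m)\) expected bits, as \(\mu \to \infty\).  This is about
\(0.55 \log \mu\) for \(k = 2\), and about \((\ln \mu) / (2 \epsilon)\) for
\(k = 1 + \epsilon\) with $\epsilon$ small.  Our protocol does not need the
clients to know the distribution, and the server sends \(O (\log^2 n)\) bits to
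each of them.  Our lower bound lets the clients know the distribution and
overhear each other, and places no limit on the server.  Thus Adler's
\(O (\log m)\) bound is optimal when \(\log n \geq m^{\Omega (1)}\), and
informing the clients does not improve even the leading constant.

For \(k = 1\) and errorless protocols the answer jumps to \(\Theta (\mu)\).  The
upper bound here is Gagie's when \(m \leq \log n\), so in that case his $m$
rounds cannot be reduced by more than a constant factor.  For larger $m$ they
can be replaced by \(2 \log n + 1\).  Our two basic protocols are dynamic in
Gagie's sense: they compete with a given compression algorithm on every
individual sequence.  That algorithm need not be instantaneous, nor even make a
single pass.  Unlike Gagie's protocols, ours are randomized and require the
server to perform at least exponential computation.  Table~\ref{results}
summarizes the bounds.

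\begin{table}[ht]
\begin{center}
\begin{tabular}{c|c|c|c}
References & Type & Bits sent by Clients & Rounds\\ \hline
\cite{Gag05} & upper & \(k B + 2 m\) & $m$\\
\cite{Adl05} & upper & \(O (H + m)\) & \(O (\log m)\)\\
\cite{ADHP06} & lower & \(O (H + m)\) & \(\Omega (\log m / \log \log m)\)\\
\hline
Theorem~\ref{geometric} & upper & \(k B + O (m)\) & \(\log_\rho \log n + 2\)\\
Corollary~\ref{known} & upper & \(k H + O (m)\)
	& \((1 + o (1)) \log_\rho \mu\)\\
Corollary~\ref{tight} & lower & \(k H + O (m)\)
	& \((1 - o (1)) \log_\rho \mu\)\\
Theorem~\ref{additive} & upper & \(B + 7 m\) & \(2 \log n + 1\)\\
Theorem~\ref{sequential} & lower & \(H + O (m)\) & \(\Omega (\mu)\)
\end{tabular}
\end{center}
\caption{Expected-case bounds for collecting one message from each of $m$
clients.  Rows with $B$ hold for every sequence; in rows with $H$ the server
knows the distribution.  In our rows \(k > 1\) is fixed, the protocols send
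\(O (\log^2 n)\) bits to each client and the lower bounds do not limit the
server.  The last row is for errorless protocols.}
\label{results}
\end{table}

Several of our ingredients are familiar.  Hashing correlated messages
separately goes back to Slepian and Wolf~\cite{SW73}.  Bauwens and
Zimand~\cite{BZ19} gave a version for individual sequences and many senders,
who must be told suitable hash lengths in advance.  Lengthening a hash until
the receiver is satisfied is standard for one sender~\cite{AM01,BR11,Koz15},
and Tyagi and Watanabe~\cite{TW16} used it for several parties observing long
blocks of symbols.  Geometric steps with a random offset come from online
search~\cite{KRT96}.  Inequality~(\ref{area}) below resembles the area theorem
of coding theory~\cite{AKB04}.  Our lower bounds count transcripts, as Gagie's
incompressibility argument does.  The first of them hides small groups of
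players among others whose inputs look the same, an idea used for other
multi-party problems in, e.g.,~\cite{AK18,BO17}.

We use the following model.  Messages are binary strings of length
\(\ell = \log n \geq 1\).  In a \emph{round}, the server sends a string to each
client and then all the clients reply.  Replies are \emph{self-delimiting}:
given the communication so far, a client's possible replies form a prefix-free
set, which may consist of the empty string alone.  A protocol is
\emph{errorless} if the server always outputs $S$, for every $S$.  A
\emph{compression algorithm} is any prefix-free code for the $n^m$ sequences,
and \(B (S)\) is the length of its codeword for $S$.

Every distribution $P$ yields a compression algorithm with
\(\E [B (S)] \leq H + 2\), namely a Shannon code for the average of $P$ and the
uniform distribution.  Coding each message by its conditional probability
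under that average gives a dynamic instantaneous algorithm with
\(\E [B (S)] \leq H + m + 1\).  Hence upper bounds in terms of $B$ give upper
bounds in terms of $H$, and our lower bounds apply to conversions of dynamic
instantaneous algorithms.

\section{Parallel compression and asymmetric communication}
\label{compression}

In this section we give two conversions from compression algorithms to
parallel protocols.  The difficulty is that simultaneous replies may repeat
each other's information.  The following lemma lets us charge a client's bits
to the length of the encoding whenever the server, having heard from everyone,
still guesses that client's message incorrectly.

\begin{lem}
\label{charging}
Let $Q$ be a distribution over sequences and let $S$ be a sequence with
\(Q (S) > 0\).  Let $C$ be a random set of sequences that always contains $S$,
and let $f$ be a function such that \(\Pr [Y \in C] \leq 2^{- f (Y)}\) for each
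fixed $Y$ in the support of $Q$.  If we draw $C$ and then draw $Y$ from $Q$
conditioned on $C$, then
\[\E [f (Y)] \leq \E \left[ \log \frac{1}{Q (C)} \right]\ .\]
\end{lem}

\begin{pf}
We have
\(\E [2^{f (Y)} Q (C)] = \sum_Y Q (Y)\, 2^{f (Y)} \Pr [Y \in C] \leq 1\).
Take logarithms and apply Jensen's Inequality.
\qed
\end{pf}

In both protocols the server chooses, independently for each client, a
uniformly random ordered basis of \(\{0, 1\}^\ell\) over the field with two
elements.  The \emph{$j$th parity} of a message is its inner product with the
$j$th vector of that client's basis.  The server requests a parity by sending
the vector.  All $\ell$ parities together determine the message, and we ignore
requests for parities beyond the $\ell$th.  Suppose two distinct messages agree
on the first \(j < \ell\) parities.  Given the first $j$ vectors, they agree on
the next parity with probability
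\[\frac{2^{\ell - 1} - 2^j}{2^\ell - 2^j} \leq \frac{1}{2}\ .\]
It follows that they agree on the next $d$ parities, or on all the remaining
ones if there are fewer, with probability at most $2^{-d}$.

\begin{thm}
\label{geometric}
For any compression algorithm, any \(k > 1\) and any \(a \geq 1\), there is a
randomized errorless protocol that always uses at most
\(\log_\rho \log n + 2\) rounds and sends \(O (\log^2 n)\) bits to each client.
For every sequence $S$, the expected number of bits the clients send is at most
\[k B (S) + \left( a \rho + \frac{2}{k - 1} + 2 \right) m\]
and the expected number of rounds is at most
\(\log_\rho (1 + B (S) / a) + 2 + 1 / \ln \rho\).
\end{thm}

\begin{pf}
Let $Q$ be the distribution with \(Q (Y)\) proportional to \(2^{- B (Y)}\).  By
the Kraft Inequality, \(Q (S) \geq 2^{- B (S)}\).  Let $C_\lambda$ be the set
of sequences \(Y = y_1, \ldots, y_m\) such that each $y_i$ agrees with $s_i$ on
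the first $\lambda$ parities.  Let \(e (\lambda)\) be the expected number of
positions at which $S$ differs from a sequence drawn from $Q$ conditioned on
$C_\lambda$; the expectation is over the bases and the draw.  Notice
\(C_\lambda = \{S\}\) and \(e (\lambda) = 0\) for \(\lambda \geq \ell\).

For \(1 \leq \lambda \leq \ell\), fix the first \(\lambda - 1\) vectors of every
basis.  Apply Lemma~\ref{charging} to $Q$ conditioned on $C_{\lambda - 1}$,
with \(C = C_\lambda\) and \(f (Y) = |\{i : y_i \neq s_i\}|\); its hypothesis
holds because the bases are independent.  Averaging over the fixed vectors
gives \(e (\lambda) \leq \E [\log (Q (C_{\lambda - 1}) / Q (C_\lambda))]\).
These bounds telescope, so
\begin{equation}
\label{area}
\sum_{\lambda \geq 1} e (\lambda) \leq \log \frac{1}{Q (S)} \leq B (S)\ .
\end{equation}

We now describe the protocol.  Let \(c = 2 / (k - 1)\) and
\(G (u) = a \rho^u + c u\).  Since \(\rho - 1 = k \ln \rho\) and
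\(c + 2 = k c\),
\begin{equation}
\label{step}
G (u + 1) - G (u) + 2 = k\, G' (u)\ .
\end{equation}
The server chooses $U$ uniformly from \([0, 1)\) and sets
\(\lambda_j = \lceil G (U + j - 1) \rceil\) for \(j \geq 1\).  All clients are
initially \emph{active}, and in round 1 they send their first $\lambda_1$
parities.

After round $j$, the server will know the first $\lambda_j$ parities of each
active client and the whole message of each inactive client.  If
\(\lambda_j \geq \ell\) or no client is active, then it knows $S$ and stops.
Otherwise it computes $C_{\lambda_j}$ and draws $Y$ from $Q$ conditioned on that
set, ignoring anything else it knows.  In round \(j + 1\) it sends each active
client $i$ the guess $y_i$ and requests parities
\(\lambda_j + 1, \ldots, \lambda_{j + 1}\).  If \(y_i = s_i\), then the client
replies 1 and becomes inactive.  If not, it replies 0 followed by the parities.

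The protocol is errorless and, since \(\lambda_j \geq \rho^{j - 1}\), it stops
within \(\log_\rho \ell + 2\) rounds.  We have \(c \geq 1\) when \(k \leq 3\) and
\(\rho > 2\) otherwise, so \(\lambda_{j + 1} > \lambda_j\) and there are also at
most $\ell$ rounds.  Each client therefore receives at most $\ell$ vectors and
$\ell$ guesses, which take \(O (\ell^2)\) bits.

The first round and the replies equal to 1 cost at most
\((G (1) + 2) m = (a \rho + c + 2) m\) bits.  Given $U$, the expected number of
clients whose reply in round \(j + 1\) starts with 0 is at most
\(e (\lambda_j)\).  By~(\ref{step}), each such reply has length at most
\(\lambda_{j + 1} - \lambda_j + 1 \leq k\, G' (U + j - 1)\).  Summing over $j$,
averaging over $U$ and using~(\ref{area}), these replies cost at most
\[\int_0^\infty k\, G' (u)\, e (\lceil G (u) \rceil)\, du
\leq k \int_0^\infty e (\lceil x \rceil)\, dx
\leq k B (S)\]
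bits in expectation.

Finally, round \(j + 2\) occurs only if some reply in round \(j + 1\) starts
with 0.  Let \(u_0 = \log_\rho (1 + B (S) / a)\), so
\(G' (u) \geq B (S) \ln \rho\) for \(u \geq u_0\).  The expected number of
rounds is at most
\begin{eqnarray*}
2 + \int_0^\infty \min (1, e (\lceil G (u) \rceil))\, du
& \leq & 2 + u_0 + \int_{u_0}^\infty
	\frac{G' (u)\, e (\lceil G (u) \rceil)}{B (S) \ln \rho}\, du\\
& \leq & 2 + u_0 + \frac{1}{\ln \rho}\ ,
\end{eqnarray*}
as claimed.
\qed
\end{pf}

With \(a = 1\), the number of rounds does not depend on the number of clients.
When there are few clients and the server knows $H$, it can skip the early
rounds by increasing $a$.

\begin{cor}
\label{known}
Fix \(k > 1\) and let \(\mu \to \infty\).  If the server knows the distribution
of $S$, then there is an errorless protocol with which it sends
\(O (\log^2 n)\) bits to each client, the clients send at most
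\(k H + O (m)\) expected bits and the expected number of rounds is at most
\((1 + o (1)) \log_\rho \mu\).
\end{cor}

\begin{pf}
Use a compression algorithm with \(\E [B (S)] \leq H + 2\).  If
\(\ell \leq m\), apply Theorem~\ref{geometric} with \(a = 1\).  Otherwise, apply
it with \(a = 1 + H / (m \log m)\) and with \(k' = k - \rho / \log m\) in place
of $k$.  For large $m$ we have \(k' > 1\), and the corresponding $\rho'$ tends
to $\rho$ from below.  The clients send at most
\(k' H + \rho H / \log m + O (m) = k H + O (m)\) expected bits.  By Jensen's
Inequality, the expected number of rounds is at most
\(\log_{\rho'} (3 + m \log m) + O (1)\).
\qed
\end{pf}

To reach \(k = 1\) we cannot afford a guess in every round, because the replies
to incorrect guesses would add up.  Our second protocol guesses only when it is
likely to be right.

\begin{thm}
\label{additive}
For any compression algorithm and any integer $d$ with
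\(1 \leq d \leq \log n\), there is a randomized errorless protocol that always
uses at most \(2 \lceil (\log n) / d \rceil + 1\) rounds and sends
\(O (\log^2 n)\) bits to each client.  For every sequence $S$, the clients send
at most \(B (S) + 7 d m\) expected bits.
\end{thm}

\begin{pf}
First suppose $S$ is drawn from a distribution $D$ known to the server, with
entropy \(H (D)\).  Let \(q = \lceil \ell / d \rceil\).  In each of the first
\(2 q\) rounds, the server computes the conditional distribution $p_i$ of $s_i$
given the communication so far, for each active client $i$.  If some message
has probability greater than \(1 / 2\), then the server sends it as a guess and
the client answers with one bit.  Otherwise, or if the communication so far is
impossible under $D$, the server requests the client's next $d$ parities.  A
client becomes inactive when it confirms a guess or sends its $\ell$th parity.
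In round \(2 q + 1\), the clients that are still active send their messages in
full.  This protocol is errorless and meets the bounds on rounds and on the
server's bits.

Each guess is correct with conditional probability greater than \(1 / 2\), so a
client answers at most 2 guesses in expectation.  A client still active in the
last round has rejected at least $q$ guesses, so that round costs it at most
\(\ell\, 2^{-q} \leq d\) expected bits.  It remains to count parities.

Consider one round.  Let $I$ be the set of clients asked for parities, and let
$\kappa_i$ and $\kappa_i'$ be the values of \(\sum_s p_i (s)^2\) before and
after the round.  Let $Q$ be the conditional distribution of $S$ given the
earlier rounds and this round's answers to guesses.  For fixed $S$, apply
Lemma~\ref{charging} with $C$ the set of sequences consistent with this round's
parities and \(f (Y) = d\, |\{i \in I : y_i \neq s_i\}|\).  Now average over $S$
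and the conditioning.  Given the communication through this round, $S$ and $Y$
are independent and identically distributed, so
\[\E \left[ d \sum_{i \in I} (1 - \kappa_i') \right]
\leq \E \left[ \log \frac{1}{Q (C)} \right]\ .\]
During the round, the conditional probability of the true sequence grows by a
factor of at least \(1 / Q (C)\).  It starts at \(D (S)\) and never exceeds 1.
Therefore
\begin{equation}
\label{useful}
\E \left[ d \sum_{\mathrm{rounds}}\ \sum_{i \in I} (1 - \kappa_i') \right]
\leq H (D)\ .
\end{equation}

Next we bound the sum of the $\kappa_i'$.  Condition on the earlier rounds.
Since \(\sum_s p_i (s)^2\) is convex in $p_i$, revealing information never
decreases its expectation; in particular, \(\E [\kappa_i'] \geq \kappa_i\) for
every $i$.  Suppose \(i \in I\) and reveal only the first new parity of client
$i$, with its vector.  Let $Z_s$ be the total probability under $p_i$ of the
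messages that agree with $s$ on this parity.  If \(p_i (s) > 0\), then
\(\E [Z_s] \leq (1 + p_i (s)) / 2 \leq 3 / 4\).  Hence
\[\E [\kappa_i']
\geq \sum_{s : p_i (s) > 0} p_i (s)^2\, \E [1 / Z_s]
\geq \frac{4}{3} \kappa_i\ ,\]
that is, \(\E [\kappa_i'] \leq 4 (\E [\kappa_i'] - \kappa_i)\).  The expected
increments of $\kappa_i$ are nonnegative and total at most 1, so the expected
sum of $\kappa_i'$ over the rounds with \(i \in I\) is at most 4.
With~(\ref{useful}), this shows the parities cost at most \(H (D) + 4 d m\)
expected bits.  In all, the clients send at most
\(H (D) + (5 d + 2) m \leq H (D) + 7 d m\) expected bits.

We now remove the distribution.  Consider the finite zero-sum game in which one
player chooses a deterministic strategy for the server, consisting of \(2 q\)
rounds of guesses or requests for linearly independent parities and then the
final round.  The other player chooses $S$ and wins the number of bits the
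clients send minus \(B (S)\).  Since \(H (D) \leq \E_D [B (S)]\), we have shown
that every mixed strategy $D$ of the second player can be held to \(7 d m\).  By
the Minimax Theorem, some mixed strategy for the server holds every $S$ to
\(7 d m\).  The clients follow the same rules under all the server's
strategies, so the server can choose one privately.
\qed
\end{pf}

\section{Incompressibility and rounds}
\label{incompressibility}

In this section the distribution is known to everyone, all random choices are
public and every client hears all the replies from earlier rounds.  Once the
random choices are fixed, the clients can compute whatever the server would
send, so its bandwidth is irrelevant.  A protocol then specifies, for each
history of replies, either an output or a function for each client from
messages to a prefix-free set.  We call these \emph{broadcast protocols}.
Lower bounds for them also hold in the model of Section~\ref{introduction}.

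A \emph{box} is a set of sequences of the form
\(A_1 \times \cdots \times A_m\).  The sequences consistent with a given history
form a box.  A standard probabilistic argument gives distributions of entropy
at most $N$ under which no large box is much more likely than under the uniform
distribution.

\begin{lem}
\label{table}
For every integer \(N \geq 1\) there is a table of $2^N$ sequences, not
necessarily distinct, such that a uniformly random row lies in any box $A$ with
probability at most
\[2\, \frac{|A|}{n^m} + \frac{m n}{2^N}\ .\]
\end{lem}

\begin{pf}
Choose the rows independently and uniformly.  Let $X$ be the number of rows in
a given box and let \(x = \E [X]\).  Then
\(\E [\exp (X)] \leq \exp ((\mathrm{e} - 1) x)\), so
\(\Pr [X \geq 2 x + m n] \leq \exp (- m n)\).  There are at most $2^{m n}$
boxes, so some table has \(X < 2 x + m n\) for all of them.
\qed
\end{pf}

For our main lower bound we divide the clients secretly into classes of
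geometrically increasing sizes, and let each class take its messages from its
own random row.  Every class must send about $N$ bits, so members of small
classes must send more than members of large ones.  Until two classes have sent
that much, the protocol cannot tell their members apart.  If they both finish
in the same round, then the larger class has sent too much.

\begin{thm}
\label{main}
Let \(\mu \to \infty\).  There are a number \(B = \Omega (m \log^3 \mu)\) and a
distribution supported on at most $2^B$ sequences with the following property.
For any broadcast protocol, with probability \(1 - o (1)\), either the server
does not output $S$ or the clients send at least
\[(1 - o (1))\ \phi \left( (\mu / \log^4 \mu)^{1 / R} \right) B\]
bits, where \(R \geq 1\) is the number of rounds in that execution.  The
\(o (1)\) terms depend only on $\mu$.
\end{thm}

\begin{pf}
We may assume $\mu$ is large and, by averaging, that the protocol is
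deterministic.  Let
\[\delta = \frac{1}{\log \mu}\ , \quad
\gamma = 1 + \delta\ , \quad
T = \lceil \log_\gamma (\delta^4 \mu) \rceil\ , \quad
\Gamma = \sum_{t = 0}^{T - 1} \gamma^t\ , \quad
w = \frac{m}{\Gamma}\ ,\]
and let \(N = \lfloor w \ell / 2 \rfloor\) and \(\theta = (1 - \delta) N\).
Write \(M = \max (m, \ell) = m \ell / \mu\).  We have
\(T = O (\delta^{-2})\) and \(\Gamma \leq 2 \delta^3 \mu\), so
\begin{equation}
\label{sizes}
w \geq \frac{1}{2 \delta^3}
\qquad \mbox{and} \qquad
N \geq \frac{M}{5 \delta^3}\ .
\end{equation}
We will also use the quantity
\[\eta = T (\ell + 1)^{2 m}\, 2^\theta \cdot \frac{m n}{2^N}\ .\]
Since \((\log (x + 1)) / x\) is decreasing,
\(m \log (\ell + 1) \leq M \log (\mu + 1)\).  Thus
\(\log \eta \leq O (M / \delta) - M / (5 \delta^2)\), and \(\eta \leq 1 / \mu\).

\emph{The distribution.}
Fix a table as in Lemma~\ref{table}.  Assign each client independently to one
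of the classes \(0, \ldots, T - 1\), choosing class $t$ with probability
\(\gamma^t / \Gamma\).  Choose a row independently and uniformly for each
class.  Client $i$ receives the $i$th entry of the row chosen for its class,
and is not told its class.  At most $T^m 2^{T N}$ sequences are possible, so we
can take \(B = T (N + m)\).  By~(\ref{sizes}),
\(m / (5 \delta^3) \leq B \leq (1 + \delta) T N\).

\emph{Accounts.}
A client's \emph{account} after round $j$ is the concatenation of its replies so
far if that is shorter than $\ell$ bits, and is its message otherwise.  Its
\emph{charge} is the length of its account, i.e., the smaller of $\ell$ and the
number of bits it has sent.  Accounts do not change after the protocol stops.
Let \(b_j (t)\) be the total charge of class $t$ after round $j$.  Let
$\sigma_t$ be the first $j$ with \(b_j (t) > \theta\), or $\infty$ if there is
none.

Suppose we fix the classes and all the messages outside class $t$.  Then the
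accounts of class $t$ after round $j$ determine the first $j$ rounds.  To see
why, replay the protocol, computing the replies of the clients whose messages
are known and reading the other replies from their accounts; this is possible
because replies are self-delimiting.  There are at most
\((\ell + 1)^m\, 2^\theta\) lists of accounts for class $t$ with total charge at
most $\theta$.

\emph{Every class must exceed $\theta$.}
We claim that for each $t$,
\begin{equation}
\label{cross}
\Pr [\mbox{the server outputs $S$ and \(\sigma_t = \infty\)}]
\leq \exp (- w / 8) + 3 \eta\ .
\end{equation}
Class $t$ has at least $w$ members in expectation so, by a Chernoff bound, it
has fewer than \(w / 2\) with probability at most \(\exp (- w / 8)\).  Fix
classes for which it has at least \(w / 2\), and fix the messages outside it.
Its final accounts determine the output, so the event in~(\ref{cross}) occurs
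for at most \((\ell + 1)^m\, 2^\theta\) assignments of messages to its members.
The sequences that extend one such assignment form a box of density at most
\(2^{- w \ell / 2} \leq 2^{-N}\).  By Lemma~\ref{table}, the assignment has
probability at most \(3 m n / 2^N\).  This proves~(\ref{cross}).

\emph{Classes that finish together send in proportion to their sizes.}
For classes \(u > v\), let \(g = \gamma^{u - v}\) and let $F_{u, v}$ be the event
that
\[\sigma_u = \sigma_v \leq T
\qquad \mbox{and} \qquad
b_{\sigma_u} (u) < (1 - 2 \delta)\, g \theta\ .\]
We claim that
\begin{equation}
\label{pair}
\Pr [F_{u, v}] \leq \exp (- \Omega (1 / \delta)) + 3 \eta\ .
\end{equation}

Let $t$ be either $u$ or $v$, and fix the classes and the messages outside
class $t$.  Consider any assignment of messages to class $t$, whether or not it
comes from the table, for which $F_{u, v}$ occurs.  Its \emph{record} consists
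of \(\sigma = \sigma_u\), the members' accounts after round \(\sigma - 1\) and
their individual charges after round $\sigma$.  Since
\(b_{\sigma - 1} (t) \leq \theta\), there are at most
\(T (\ell + 1)^{2 m}\, 2^\theta\) records.

A record determines the history $\Pi$ of the first \(\sigma - 1\) rounds.  An
assignment lies in $F_{u, v}$ and has this record if and only if each member's
message
\begin{itemize}
\item produces that member's replies in $\Pi$, given the preceding rounds of
$\Pi$;
\item equals its recorded account, if that account has length $\ell$; and
\item produces its recorded charge after round $\sigma$, given $\Pi$.
\end{itemize}
These conditions are clearly necessary.  They are sufficient because they force
the history $\Pi$, hence the non-members' replies in round $\sigma$, and hence
every client's charges through round $\sigma$; those charges determine that
$F_{u, v}$ occurs with this $\sigma$.  Each condition concerns a single message,
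so the assignments with a given record form a box.

We apply Lemma~\ref{table} to each of these disjoint boxes.  It shows that if
$F_{u, v}$ has probability $p$ when class $t$ is given independent uniform
messages, then it has probability at most \(2 p + \eta\) when class $t$ uses a
random row.  Making this replacement first for $u$ and then for $v$ gives
\(\Pr [F_{u, v}] \leq 4 p^* + 3 \eta\), where $p^*$ is the probability of
$F_{u, v}$ when both classes have independent uniform messages.

To bound $p^*$, condition on the set $V$ of clients in class $u$ or $v$, on the
other clients' classes and on all the messages.  This fixes the execution and
every client's charges.  Because the messages in $V$ are uniform regardless of
class, the members of $V$ still belong to class $v$ independently, each with
probability \(1 / (1 + g)\).  Let $J$ be the first round after which the total
charge of $V$ is at least \((1 - \delta) (1 + g) \theta\), or \(T + 1\) if there
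is no such round among the first $T$.  Notice $J$ is fixed by the conditioning.

If $F_{u, v}$ occurs with \(\sigma_u < J\), then \(b_{J - 1} (v) > \theta\),
whereas \(\E [b_{J - 1} (v)] \leq (1 - \delta) \theta\).  If it occurs with
\(\sigma_u \geq J\), then \(J \leq T\) and
\(b_J (u) < (1 - 2 \delta) g \theta\), whereas
\(\E [b_J (u)] \geq (1 - \delta) g \theta\).  Both quantities are sums of
independent variables with values in \([0, \ell]\).  By Chernoff bounds,
\[p^* \leq 2 \exp \left( - \frac{\delta^2 (1 - \delta) \theta}{3 \ell} \right)\ ,\]
which is \(\exp (- \Omega (1 / \delta))\) by~(\ref{sizes}).  This
proves~(\ref{pair}).

\emph{Adding up.}
There are \(O (\log^4 \mu)\) events in~(\ref{cross}) and~(\ref{pair}), each of
probability \(\mu^{- \Omega (1)}\).  Suppose none of them occurs and the server
outputs $S$ after $R$ rounds.  Then \(1 \leq \sigma_t \leq R\) for every $t$.

Suppose \(R \leq T\), and let $h_j$ be the number of classes with
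\(\sigma_t = j\).  If $v$ is the lowest-numbered of these classes, then each of
them, $u$, has charge at least \((1 - 2 \delta) \gamma^{u - v} \theta\).  The
exponents \(u - v\) are distinct nonnegative integers, so together these
classes send at least \((1 - 2 \delta) \theta (\gamma^{h_j} - 1) / \delta\)
bits.  Since \(h_1 + \cdots + h_R = T\), convexity shows the clients send at
least
\begin{equation}
\label{total}
(1 - 2 \delta)\, \theta R\, \frac{\gamma^{T / R} - 1}{\delta}
= (1 - 2 \delta)\, \theta T\, \frac{\ln \gamma}{\delta}\,
	\phi (\gamma^{T / R})
\end{equation}
bits.  If \(R > T\), then \(\gamma^{T / R} - 1 \leq \delta T / R\) and
so~(\ref{total}) is at most \(\theta T\); it is still a lower bound, because
every class sends more than $\theta$ bits.

Finally, \(\theta T \geq (1 - \delta)^2 B\),
\((\ln \gamma) / \delta \geq 1 - \delta\) and \(\gamma^T \geq \delta^4 \mu\).
Since $\phi$ is increasing, (\ref{total}) is at least
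\((1 - 5 \delta)\, \phi ((\delta^4 \mu)^{1 / R})\, B\).
\qed
\end{pf}

\begin{cor}
\label{tight}
Fix \(k > 1\) and let \(\mu \to \infty\).  For the distribution of
Theorem~\ref{main}, any broadcast protocol that has error probability
\(o (1)\) and with which the clients send at most \(k H + O (m)\) expected bits
uses at least \((1 - o (1)) \log_\rho \mu\) expected rounds.
\end{cor}

\begin{pf}
Since \(H \leq B\) and \(m = o (B)\), the clients send at most
\((k + o (1)) B\) expected bits.  Let \(\Lambda = \mu / \log^4 \mu\).  The
function
\[R \mapsto \phi (\Lambda^{1 / R}) = \int_0^1 \Lambda^{x / R}\, dx\]
is convex and decreasing.  The bound of Theorem~\ref{main} holds on an event of
probability \(p = 1 - o (1)\), and the conditional expectation of $R$ on that
event is at most \(\E [R] / p\).  By Jensen's Inequality,
\(\phi (\Lambda^{p / \E [R]}) \leq k + o (1)\).  Hence
\(\Lambda^{p / \E [R]} \leq \rho + o (1)\), and the claim follows because
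\(\log \Lambda = (1 - o (1)) \log \mu\).
\qed
\end{pf}

This matches Corollary~\ref{known}.  The rounds are not caused by rare inputs:
by Theorem~\ref{main} and Markov's Inequality, a protocol with error
probability \(o (1)\) and \(O (H + m)\) expected bits uses
\(\Omega (\log \mu)\) rounds with probability at least \(0.99\).  At the other
extreme, if it always stops within a constant number $r$ of rounds, then the
clients send at least \(\mu^{1 / r - o (1)} (H + m)\) expected bits.

We turn to additive redundancy.  Here a single class suffices, provided the
size of its table is unknown.

\begin{thm}
\label{sequential}
For any integer \(W \geq m + \log n\), there is a distribution with entropy $H$
such that any errorless broadcast protocol with which the clients send at most
\(H + W\) expected bits uses at least
\[\frac{1}{9} \left\lfloor \frac{m \log n}{200\, W} \right\rfloor\]
expected rounds.
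\end{thm}

\begin{pf}
Let \(\Delta = 100 W\) and \(T = \lfloor m \ell / (2 \Delta) \rfloor\); we may
assume \(T \geq 1\).  For \(1 \leq t \leq T\), let \(N_t = (2 t - 1) \Delta\)
and let $P_t$ be the distribution of a random row of the table from
Lemma~\ref{table} with \(N = N_t\).  Let $P_0$ be the uniform distribution.  We
draw $S$ from $P_0$ with probability \(1 / 2\) and from each other $P_t$ with
probability \(1 / (2 T)\), so
\begin{equation}
\label{entropy}
H \leq \frac{m \ell}{2} + \frac{1}{2 T} \sum_{t = 1}^T N_t + \log (T + 1)\ .
\end{equation}
We write $\E_t$ for expectation under $P_t$.

Fix the protocol's random choices and delete any rounds in which all replies
must be empty.  A history is then determined by the concatenation of its
replies.  Let $L$ be the total number of bits sent and $R$ the number of
rounds.  Because the protocol is errorless, the concatenations for complete
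executions form a prefix-free code for all the sequences.  Thus
\(\E_0 [L] \geq m \ell\), and at most $2^{N_t - \Delta}$ sequences have
\(L \leq N_t - \Delta\).  Each single sequence is a box of density at most
$2^{- N_t}$, so
\begin{equation}
\label{early}
P_t (L \leq N_t - \Delta) \leq 3 m n\, 2^{- \Delta} \leq \frac{1}{2 m \ell}\ .
\end{equation}

Let $F_t$ be the event that some round begins with at most \(N_t - \Delta\)
bits sent and ends with a total in \((N_t - \Delta, N_t + \Delta]\).  We
partition $F_t$ into boxes according to the history before that round and the
lengths of the replies in it.  The number of vectors $z$ of $m$ nonnegative
integers with sum at most $D$ is at most
\[\sum_z 2^{(D - z_1 - \cdots - z_m) / 4}
= \frac{2^{D / 4}}{(1 - 2^{-1 / 4})^m}
\leq 7^m\, 2^{D / 4}\ ,\]
where the sum is over all vectors of nonnegative integers.  The number of boxes
is therefore at most
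\[\sum_{j = 0}^{N_t - \Delta} 2^j \cdot 7^m\, 2^{(N_t + \Delta - j) / 4}
\leq 3 \cdot 7^m\, 2^{N_t - \Delta / 2}\ .\]
By Lemma~\ref{table} and because \(\Delta \geq 100 (m + \ell)\),
\begin{equation}
\label{near}
P_t (F_t)
\leq 2 P_0 (F_t) + 3 \cdot 7^m\, m n\, 2^{- \Delta / 2}
\leq 2 P_0 (F_t) + \frac{1}{2 m \ell}\ .
\end{equation}

If \(L > N_t - \Delta\) and $F_t$ does not occur, then \(L > N_t + \Delta\).
Since \(2 \Delta \leq N_t + \Delta \leq m \ell\), inequalities~(\ref{early})
and~(\ref{near}) give
\[\E_t [L] \geq N_t + \Delta - 4 \Delta P_0 (F_t) - 1\ .\]
The intervals \((N_t - \Delta, N_t + \Delta]\) are disjoint, so at most $R$ of
the events $F_t$ occur in any execution.  Hence
\(\sum_t P_0 (F_t) \leq \E_0 [R] \leq 2\, \E [R]\).  Combining these bounds
with~(\ref{entropy}),
\[\E [L] - H
\geq \frac{\Delta}{2} - \frac{4 \Delta\, \E [R]}{T} - \frac{1}{2} - \log (T + 1)
\geq 49 W - \frac{400 W\, \E [R]}{T}\ .\]
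This inequality is linear, so it still holds after averaging over the
protocol's random choices.  If \(\E [L] \leq H + W\), then
\(\E [R] \geq 48 T / 400 \geq T / 9\).
\qed
\end{pf}

Together with Theorem~\ref{additive}, this shows that errorless protocols with
redundancy $W$ need \(\Theta ((m \log n) / W)\) rounds for the worst
distribution, whenever \(9 (m + \log n) \leq W \leq m \log n\).  Taking
\(W = \Theta (m + \log n)\) shows that \(H + O (m)\) bits require
\(\Omega (\mu)\) rounds.  That bound is matched by Theorem~\ref{additive} with
\(d = 1\) when \(m \geq \log n\).  Otherwise it is matched by Gagie's protocol
with \(k = 1\), which sends \(O (n \log n)\) bits to each client.

We close by noting that Corollary~\ref{tight} does not depend on replies being
self-delimiting.  Following Gagie~\cite{Gag05}, precede each reply of length $x$
by the Elias gamma codeword for \(x + 1\).  This adds at most
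\(2 \log (x + 1) + 1 \leq x / \log \mu + O (\log \log \mu)\) bits.  An execution
with $L$ bits and at most \(\log^2 \mu\) rounds grows to at most
\((1 + o (1)) L + O (m \log^2 \mu \log \log \mu)\) bits, and the last term is
\(o (B)\).  The bound of Theorem~\ref{main} therefore holds for such executions
of the original protocol.  If \(\E [R] \leq \log_\rho \mu\), then longer
executions have probability \(o (1)\), and the proof of Corollary~\ref{tight}
applies unchanged.

\begin{thebibliography}{10}

\bibitem{Adl05}
M.~Adler.
\newblock Collecting correlated information from a sensor network.
\newblock In {\em Proceedings of the 16th Symposium on Discrete Algorithms},
  pages 479--488, 2005.

\bibitem{ADHP06}
M.~Adler, E.D. Demaine, N.J.A. Harvey, and M.~P\v{a}tra\c{s}cu.
\newblock Lower bounds for asymmetric communication channels and distributed
  source coding.
\newblock In {\em Proceedings of the 17th Symposium on Discrete Algorithms},
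  pages 251--260, 2006.

\bibitem{AM01}
M.~Adler and B.M. Maggs.
\newblock Protocols for asymmetric communication channels.
\newblock {\em Journal of Computer and System Sciences}, 63(4):573--596, 2001.

\bibitem{AKB04}
A.~Ashikhmin, G.~Kramer, and S.~ten Brink.
\newblock Extrinsic information transfer functions: Model and erasure channel
  properties.
\newblock {\em {IEEE} Transactions on Information Theory}, 50(11):2657--2673,
  2004.

\bibitem{AK18}
S.~Assadi and S.~Khanna.
\newblock Tight bounds on the round complexity of the distributed maximum
  coverage problem.
\newblock arXiv:1801.02793, 2018.

\bibitem{BZ19}
B.~Bauwens and M.~Zimand.
\newblock Universal almost optimal compression and {Slepian-Wolf} coding in
  probabilistic polynomial time.
\newblock arXiv:1911.04268, 2019.

\bibitem{BO17}
M.~Braverman and R.~Oshman.
\newblock A rounds vs.\ communication tradeoff for multi-party set
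  disjointness.
\newblock In {\em Proceedings of the 58th Symposium on Foundations of Computer
  Science}, 2017.

\bibitem{BR11}
M.~Braverman and A.~Rao.
\newblock Information equals amortized communication.
\newblock In {\em Proceedings of the 52nd Symposium on Foundations of Computer
  Science}, pages 748--757, 2011.

\bibitem{Gag05}
T.~Gagie.
\newblock Dynamic asymmetric communication.
\newblock arXiv:cs/0506025, 2005.

\bibitem{KRT96}
M.-Y. Kao, J.H. Reif, and S.R. Tate.
\newblock Searching in an unknown environment: An optimal randomized algorithm
  for the cow-path problem.
\newblock {\em Information and Computation}, 131(1):63--79, 1996.

\bibitem{Koz15}
A.~Kozachinskiy.
\newblock On {Slepian--Wolf} theorem with interaction.
\newblock arXiv:1506.00617, 2015.

\bibitem{SW73}
D.~Slepian and J.K. Wolf.
\newblock Noiseless coding of correlated information sources.
\newblock {\em {IEEE} Transactions on Information Theory}, 19(4):471--480,
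  1973.

\bibitem{TW16}
H.~Tyagi and S.~Watanabe.
\newblock Universal multiparty data exchange and secret key agreement.
\newblock arXiv:1605.01033, 2016.

\end{thebibliography}

\end{document}
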